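\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\hd}{\mathsf{h}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Sk}{\mathrm{Sk}}

\begin{document}

\title{Lossless Progressive Release Through Sealed Sums:\\
Payload Limits for Gaussian Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In progressive-resolution secure aggregation, $K$ clients upload once and a
controller later opens $R$ separately sealed sums, each of which refines the
aggregate. When these sums carry digit layers, each additional release is
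known to cost about $\frac12\log K$ per dimension. Jointly encoded layers and
noise coupled across releases were left open. We study all protocols whose
clients apply independent randomized encoders into finite abelian groups.
Updates are i.i.d.\ Gaussian, and releases must be \emph{lossless}: up to a
slack $\eta$, each matches the distributed Gaussian mechanism in accuracy and
in the mutual information disclosed about the sum of any $n$ or more honest
clients, where $n<K$. We show that the payload of the additional releases is
governed by $K/n$. For a fixed schedule, each costs $\frac12\log(K/n)$, up to
an additive constant and a factor that tends to one as $\eta\to0$. The cost is
thus bounded when a constant fraction of the clients is honest. Fine schedules
obey a different law. With unrestricted dimension and $\eta\to0$, the payload
needed to lower the distortion from $D_1$ to $D_R$ along an increasingly fine
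geometric schedule tends, at high resolution, to exactly
$\frac{K}{2n}\log(D_1/D_R)$. Protecting a single honest client then requires a
payload linear in $K$. The converse rests on a nonasymptotic, dimension-free
entropy inequality.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ecure} aggregation gives a server the sum of client updates
and hides the summands \cite{bonawitz}. Azimi-Abarghouyi \cite{psa} recently
added control over the precision of that sum. In progressive-resolution secure
aggregation (PSA), a client splits its quantized update into digits, and each
group of digits enters its own modular sum. A one-time pad seals every sum. A
controller can then open the sums from coarse to fine after the clients have
left.

Two costs are identified in \cite{psa}. First, a sum of $K$ digits needs an
overflow margin, so each additional release adds $\frac12\log K+O(1)$ to the
payload per dimension. This is proved necessary for exact recovery from digit
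sums under a uniform prior, and joint encodings are expressly excluded from
the claim. Second, the stages carry independent privacy noise, so their
privacy losses compose. Coupling the noise across releases is proposed there
as a possible remedy.

We treat the two questions together. We keep the release gate of \cite{psa},
allow arbitrary encoders, and ask what payload makes every release as good as
a stand-alone release with distributed Gaussian noise. The answer depends on
the number $n$ of clients assumed honest. This parameter enters the privacy
accounting of \cite{psa}, where it is called $K_{\mathrm{eff}}$, but not its
payload analysis.

\subsection{Contributions}

The results concern i.i.d.\ Gaussian updates, clients with independent private
randomness, and protocols that are $\eta$-lossless in the sense of
Definition~\ref{def:lossless}. Put $m=K/n>1$.
\begin{enumerate}[leftmargin=1.4em]
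\item We prove a converse for joint encodings. A release that divides the
distortion by $\lambda$ needs payload
$\frac12\log(1+m(\lambda-1))-O_{m,\lambda}(\eta^{1/4})$, in every dimension
and over every finite abelian group. We also bound the total upload
(Theorem~\ref{thm:converse}).
\item For a fixed schedule and slack, we give a scalar protocol in which each
additional release is one modular sum of payload $\frac12\log m+O(1)$. It
removes the $\log K$ premium when $n$ is proportional to $K$. The coefficient
$\frac12$ is optimal as $\eta\to0$ (Corollary~\ref{cor:fixed}).
\item We determine the cost of arbitrarily fine authorization. For vanishing
slack, unrestricted dimension and high resolution, the payload of all
refinements along a geometric schedule tends to $\frac m2\log(D_1/D_R)$ as
$R\to\infty$ (Corollary~\ref{cor:fine}).
\end{enumerate}

\section{Related Work}

\emph{Gradual release.} A trusted curator can relax privacy without a
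composition loss by nesting the noise of successive releases. This idea is due
to work on gradual and multiple release \cite{koufogiannis,andersson}, from
which we also take the word lossless. Both of our constructions use it. Our
question is how much clients must upload to realize it.

\emph{Distributed noise.} Client-side discrete Gaussian and Skellam noise are
analyzed for a single release in \cite{ddgauss,skellam}, and infinitely
divisible noise on several scales appears in \cite{harrison}. Stateful
aggregation \cite{ball} stores aggregates of data and noise separately and
later reveals linear combinations of them. Its gate is richer than ours, and
its security is computational.

\emph{Communication bounds.} The cost of one securely aggregated estimate is
studied in \cite{chen_price,chen_freq}, and distributed compression of linear
functions of Gaussian sources in \cite{kp,wagner}. A single Gaussian source is
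successively refinable at no extra rate \cite{equitz}. The only earlier
payload converse for several sealed releases that we know of is that of
\cite{psa}. It uses another prior and requires exact recovery, so our results
neither contradict nor formally contain it.

\emph{Proof techniques.} Lemma~\ref{lem:add} is a stability form of the
variance-drop argument \cite{hoeffding,abbn,madiman}. Averaging scores over
subsets also comes from \cite{abbn,madiman}; here all subsets share one
Gaussian summand, whose score receives a negative weight. Entropy increments
of sums go back to \cite{kv}, and the harmonic sum in
Theorem~\ref{thm:converse}(c) resembles the argument for the coin problem in
\cite{bgw}. The second construction uses soft covering \cite{wyner,hayashi};
see \cite{steinberg} for its multiple-access form.

\section{Preliminaries}

Logarithms are natural, so payloads are in nats. For random vectors in $\R^d$
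write $\langle U,V\rangle=\E[U^{\mathsf T}V]/d$ and
$\|U\|^2=\langle U,U\rangle$. We denote entropy by $H$, differential entropy
by $\hd$, and quadratic Wasserstein distance by $\mathcal W_2$. The vector
$Z\sim\N(0,I_d)$ is independent of everything else. The Skellam law $\Sk(v)$
is that of the difference of two independent Poisson variables of mean $v/2$.
It has variance $v$, and $\Sk(v)*\Sk(v')=\Sk(v+v')$. We use three standard
facts.
\begin{enumerate}[leftmargin=2.6em,label=(F\arabic*)]
\item \emph{Maximum entropy \cite{cover}.} For any function $g$,
$\hd(U|W)\le\frac d2\log(2\pi e\|U-g(W)\|^2)$. A scalar on $h\Z$ with variance
$v$ has entropy at most $\frac12\log(2\pi e(v/h^2+1/12))$.
\item \emph{Transport.} Talagrand's inequality \cite{talagrand} states that
$\mathcal W_2^2(P,\N(0,vI))\le2v\,\KL(P\|\N(0,vI))$. Convexity of relative
entropy, applied to an optimal coupling, gives
$\KL(P*\N(0,\gamma I)\|Q*\N(0,\gamma I))\le\mathcal W_2^2(P,Q)/(2\gamma)$.
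\item \emph{Scores \cite{stam,dct}.} Let $V=U+\sqrt tZ$ with
$\|U\|<\infty$ and $t>0$, and let $\psi=\nabla\log p(V|W)$ be its conditional
score. Then $\langle\psi,V\rangle=-1$. De Bruijn's identity gives
$\frac{\partial}{\partial t}\hd(V|W)=\frac d2\|\psi\|^2$. The inequalities of
Stam and Jensen give $\hd(V|W)\ge\frac d2\log(2\pi e/\|\psi\|^2)$.
\end{enumerate}

\section{Progressive Release Through Sealed Sums}

\subsection{Setting}

Client $k\in[K]$ holds $x_k\sim\N(0,I_d)$, independently of the other clients.
For $A\subseteq[K]$ let $S_A=\sum_{k\in A}x_k$. Releases are numbered
$1,\ldots,R$ in the order in which they are opened.

\begin{definition}[Sealed-sum protocol]\label{def:protocol}
Fix finite abelian groups $\mathcal G_1,\ldots,\mathcal G_R$. Client $k$
computes $y_k=(y_{k,1},\ldots,y_{k,R})\in\prod_r\mathcal G_r$ by an arbitrary
function of $x_k$, its private randomness, and public randomness $\Omega$. The
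updates, the private random variables and $\Omega$ are mutually independent.
Put
\begin{align*}
Y_{A,r}=\sum_{k\in A}y_{k,r},\qquad Y_A^r=(Y_{A,1},\ldots,Y_{A,r}).
\end{align*}
After $r$ releases the server knows $\Omega$ and $Y_{[K]}^r$. The payload of
stage $r$ is $B_r=d^{-1}\log|\mathcal G_r|$.
\end{definition}

The encoders may differ between clients and may mix coordinates and stages.
Unless stated otherwise, conditional laws and information quantities are also
conditioned on $\Omega$, and norms and information quantities are averaged
over it. We omit the subscript $A$ when $A=[K]$. The optimal estimates and
their errors are
\begin{align*}
M_A^r=\E[S_A|Y_A^r],\qquad e_r(A)=\|S_A-M_A^r\|^2=|A|-\|M_A^r\|^2 .
\end{align*}

\subsection{Threat Model and Scope}

As in \cite{psa}, the parties are honest but curious, and the controller does
not collude with the server. We treat masking and the gate as ideal and count
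only the arithmetic payload. At least $n$ clients are honest, where
$1\le n<K$, and $m=K/n$. A server that colludes with the complement of $A$ can
subtract that coalition's messages. It then knows $Y_A^r$ and variables that
are independent of the clients in $A$.

A \emph{schedule} is a sequence $\sigma_1>\cdots>\sigma_R>0$. Set
\begin{align*}
D_r=\frac{\sigma_r^2}{1+\sigma_r^2},\qquad
\lambda_r=\frac{D_{r-1}}{D_r}\quad(r\ge2).
\end{align*}
Suppose each client added $\N(0,\sigma_r^2I)$ noise and one real-valued sum
were released. The error would be $KD_r$, and the information disclosed about
each honest sum would be $\frac d2\log(1/D_r)$. This is our benchmark.

\begin{definition}[Lossless release]\label{def:lossless}
For $0<\eta\le1/2$, a sealed-sum protocol is $\eta$-lossless if, for every
$r$,
\begin{align}
e_r([K])&\le(1+\eta)KD_r,\label{eq:acc}\\
I(S_A;Y_A^r)&\le\frac d2\Big(\log\frac1{D_r}+\eta\Big)
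\quad\text{whenever }|A|\ge n.\label{eq:conceal}
\end{align}
\end{definition}

By (F1), condition \eqref{eq:conceal} implies
\begin{align}\label{eq:lowerr}
e_r(A)\ge(1-\eta)|A|D_r\qquad(|A|\ge n).
\end{align}
The converse uses only \eqref{eq:acc} and \eqref{eq:conceal}. Our
constructions satisfy the \emph{strong form} of \eqref{eq:conceal}, in which
$S_A$ is replaced by the whole tuple $(x_k)_{k\in A}$.

\subsection{Client Encoding}\label{sec:enc}

Both constructions put the update and all of the noise into the first sum.
Each later sum reveals part of the noise. Fix a small $\theta>0$, put
$h=\theta\sigma_R$, and let $\bar x_k$ be the point of $h\Z^d$ nearest to
$x_k$. With $\sigma_{R+1}=0$, define $\delta_s=\sigma_{s-1}^2-\sigma_s^2$ for
$2\le s\le R+1$. Client $k$ uses independent noise vectors $z_{k,s}$ whose
coordinates are i.i.d.\ copies of $h_s\Sk(\delta_s/h_s^2)$. Here $h_s$ is a
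positive multiple of $h$, and $h_{R+1}=h$. The noise
\begin{align*}
\xi_k^r=\sum_{s=r+1}^{R+1}z_{k,s}
\end{align*}
has variance $\sigma_r^2$ per coordinate. Let $q(g)$ be the least odd integer
that is at least $2\sqrt K/(\theta g)$. The first message is
\begin{align}\label{eq:first}
y_{k,1}=(\bar x_k+\xi_k^1)/h\ \bmod q(h).
\end{align}

\emph{1) Modular refinements.} For $2\le r\le R$, let $h_r$ be the largest
multiple of $h$ not exceeding $\theta\sqrt n\,\sigma_r$, and send
$y_{k,r}=z_{k,r}/h_r\bmod q(h_r)$. The step can be this coarse because the
finer noise of $n$ honest clients fills the gaps. The total noise has size of
order $\sqrt K$, so a modulus of order $\sqrt{K/n}$ suffices.

\emph{2) Codebook refinements.} Take every $h_s=h$. For each $k$ and
$2\le r\le R$, the public randomness contains a codebook of $L_r$ independent
samples of $z_{k,r}$, and the codebooks are independent. The client privately
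draws a uniform index and uses the indexed word as $z_{k,r}$. It writes the
index in coordinate $k$ of $\mathcal G_r=(\Z/L_r\Z)^K$, with zeros elsewhere.
The last noise vector $z_{k,R+1}$ is still drawn privately.

\begin{remark}[No composition across releases]\label{rem:post}
Let $\bar S_A=\sum_{k\in A}\bar x_k$ and $\xi_A^r=\sum_{k\in A}\xi_k^r$. In
both constructions $Y_A^r$ is a function of $\bar S_A+\xi_A^r$ and the noise
vectors or indices of stages $2,\ldots,r$. Given $\Omega$, the latter are
independent of the updates and of $\xi_A^r$. For arbitrary inputs, the first
$r$ releases together are therefore a post-processing of one additive-noise
release.
\end{remark}

\section{Communication Accounting}

\begin{theorem}[Achievable payloads]\label{thm:ach}
For every $1\le n<K$, every schedule and every $0<\eta\le1/2$, the following
payloads are achieved by $\eta$-lossless protocols that satisfy the strong
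form of \eqref{eq:conceal}.
\begin{enumerate}[leftmargin=1.8em,label=(\alph*)]
\item \emph{Modular refinements.} For every $d$, with $C$ depending only on
$\sigma_1,\sigma_R,R$,
\begin{align*}
B_1\le\frac12\log K+C\log\frac1\eta,\qquad
B_r\le\frac12\log m+C\log\frac1\eta\quad(r\ge2).
\end{align*}
\item \emph{Codebook refinements.} For all $d$ sufficiently large in terms of
the other parameters, with $C$ depending only on $\sigma_1,\sigma_R$,
\begin{align*}
B_1\le\frac12\log K+C\log\frac1\eta,\qquad
B_r\le(1+\eta)\frac m2\log\frac{\sigma_{r-1}^2}{\sigma_r^2}\quad(r\ge2).
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
Appendix~\ref{app:ach}.
\end{proof}

\subsection{Converse for Jointly Encoded Layers}

Definition~\ref{def:protocol} places no structure on the decoder. We first
show that losslessness forces it to be nearly a sum of functions of individual
clients. Below, $\E_A$ averages over a uniformly chosen set of the stated
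size.

\begin{lemma}[Near-additivity]\label{lem:add}
Fix a sealed-sum protocol, a release $r$, and a set size $1\le a<K$. Then
$g=e_r([K])/K-\E_Ae_r(A)/a$ is nonnegative. Moreover, there are functions
$f_k^r$ of $y_k$, centered given $\Omega$, such that
$F_A^r=\sum_{k\in A}f_k^r$ satisfies
\begin{align*}
\max\Big\{\frac1K\|M^r-F^r\|^2,\ \frac1a\E_A\|M_A^r-F_A^r\|^2\Big\}
\le\frac{K}{K-a}\,g .
\end{align*}
\end{lemma}

\begin{proof}
Drop the index $r$, and put $\mu=K/a$ and $G=\mu\E_AM_A$. Independence gives
$\E[S_A|Y_A,Y_{A^c}]=M_A$, so $\E[S_A|Y]=\E[M_A|Y]$. Since $S=\mu\E_AS_A$, we
obtain $M=\E[G|Y]$.

Write the orthogonal Hoeffding decomposition
$M_A=\sum_{\emptyset\ne T\subseteq A}M_{A,T}$ with respect to the independent
variables $y_k$. For $|T|\le a$, let $p_T=\Prob[T\subseteq A]$, and let
$\bar M_T$ be the average of $M_{A,T}$ over $A\supseteq T$. Then
$G=\sum_T\mu p_T\bar M_T$. Here $\mu p_T=1$ for $|T|=1$, and
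$\mu p_T\le(a-1)/(K-1)\le1/\mu$ for $|T|\ge2$.

Take $f_k=\bar M_{\{k\}}$ and $Q=\mu\E_A\|M_A-F_A\|^2$. Both
$\mu\E_A\langle M_A,F_A\rangle$ and $\mu\E_A\|F_A\|^2$ equal $\|F\|^2$, so
$\mu\E_A\|M_A\|^2=\|F\|^2+Q$. Orthogonality and Jensen's inequality give
\begin{align*}
\|G-F\|^2=\sum_{|T|\ge2}(\mu p_T)^2\|\bar M_T\|^2
\le\E_A\sum_{T\subseteq A,\,|T|\ge2}\|M_{A,T}\|^2\le Q/\mu .
\end{align*}
Also $\|M\|^2=\|F\|^2+\|G-F\|^2-\|G-M\|^2$. Therefore
\begin{align*}
Kg=\mu\E_A\|M_A\|^2-\|M\|^2\ge(\mu-1)\frac Q\mu+\|G-M\|^2 .
\end{align*}
This proves $g\ge0$ and $Q/K\le g\mu/(\mu-1)$, which is the second bound.
Finally, Cauchy--Schwarz gives
$\|M-F\|^2\le(\|G-M\|+\sqrt{Q/\mu})^2\le Kg\,\mu/(\mu-1)$.
\end{proof}

In particular, \eqref{eq:conceal} for sets of size exactly $n$ already forces
$e_r([K])\ge(1-\eta)KD_r$. Thus \eqref{eq:acc} asks for the best accuracy
compatible with protecting those sets. In the other direction, \eqref{eq:acc}
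gives
\begin{align}\label{eq:uperr}
\E_Ae_r(A)\le(1+\eta)aD_r\qquad(|A|=a,\ 1\le a\le K).
\end{align}

For $|A|=a$ define $u_r(a)=d^{-1}\E_AH(Y_{A,r}|Y_A^{r-1})$, so that
$u_r(0)=0$ and $B_r\ge u_r(K)$. Cancellation in the groups gives, for
$T\subseteq A$,
\begin{align}\label{eq:incr}
H(Y_{A,r}|Y_A^{r-1})-H(Y_{T,r}|Y_T^{r-1})
=I\big(Y_{A,r};(y_k)_{k\in A\setminus T}\,\big|\,Y_A^{r-1}\big)\ge0 .
\end{align}
The main inequality quantifies this growth. Its error term is
\begin{align*}
\epsilon(\eta,m,\lambda)=12m\lambda\Big(\frac{\eta\lambda m}{m-1}\Big)^{1/4}.
\end{align*}

\begin{proposition}[Entropy growth of a refinement]\label{prop:growth}
Suppose a sealed-sum protocol satisfies \eqref{eq:acc} and \eqref{eq:conceal}
at releases $r-1$ and $r$, where $r\ge2$. For every integer $0\le\ell\le K$,
\begin{align*}
u_r(K)-u_r(\ell)\ge
\frac12\log\frac{n+K(\lambda_r-1)}{n+\ell(\lambda_r-1)}
-\epsilon(\eta,m,\lambda_r).
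\end{align*}
\end{proposition}

\begin{proof}
Appendix~\ref{app:growth}.
\end{proof}

The idea is as follows. By Lemma~\ref{lem:add}, a release changes the estimate
by nearly a sum of $K$ independent terms. Losslessness forces any $n$ of these
terms, plus Gaussian noise of variance $nD_r$, to be nearly Gaussian. We show
that the same noise then makes the sum of all $K$ terms nearly Gaussian, which
is possible only if that sum has large entropy.

\begin{theorem}[Joint-encoding converse]\label{thm:converse}
Every $\eta$-lossless sealed-sum protocol, in every dimension, satisfies the
following.
\begin{enumerate}[leftmargin=1.8em,label=(\alph*)]
\item \emph{One stage.} For $r\ge2$,
\begin{align*}
B_r\ge\frac12\log\big(1+m(\lambda_r-1)\big)-\epsilon(\eta,m,\lambda_r).
\end{align*}
\item \emph{Slack independent of the population.} For $r\ge2$ and
$0<\zeta<1$, there are $\eta_0>0$ and $C$, depending only on $\zeta$ and
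$\lambda_r$, such that $\eta\le\eta_0$ implies
$B_r\ge\frac{1-\zeta}2\log m-C$.
\item \emph{Total upload.}
\begin{align*}
\sum_{r=1}^RB_r\ge{}&\frac12\log\frac1{(1+\eta)D_R}
+\frac{1-(1+\eta)D_1}2\log\frac K2\\
&+\sum_{r=2}^R\Big[\frac12\log\frac{n+K(\lambda_r-1)}{n+\lambda_r-1}
-\epsilon(\eta,m,\lambda_r)\Big].
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
Appendix~\ref{app:converse}.
\end{proof}

\subsection{The Cost of Authorization Granularity}

Let $P_\eta$ be the infimum of the refinement payload $B_2+\cdots+B_R$ over
all dimensions and all $\eta$-lossless protocols. It is nonincreasing in
$\eta$. Put $P_0=\lim_{\eta\to0}P_\eta$.

\begin{corollary}[Fixed schedules]\label{cor:fixed}
Fix a schedule and $0<\zeta<1$. For every sufficiently small fixed $\eta$,
uniformly over $1\le n<K$,
\begin{align*}
(1-\zeta)\frac{R-1}2\log\frac Kn-O(1)\le P_\eta\le
\frac{R-1}2\log\frac Kn+O(1).
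\end{align*}
\end{corollary}

\begin{proof}
Sum Theorems~\ref{thm:converse}(b) and~\ref{thm:ach}(a) over $r\ge2$.
\end{proof}

For bounded $n$, the order $\frac{R-1}2\log K$ found in \cite{psa} thus
persists under all joint encodings in our model. For $n$ proportional to $K$,
it is replaced by a constant.

\begin{corollary}[Fine schedules]\label{cor:fine}
Fix $1\le n<K$. Let $R\ge2$, let $D_1,\ldots,D_R$ be a geometric sequence, and
put $\Lambda=\log(D_1/D_R)$. Then
\begin{align*}
\frac{R-1}2\log\Big(1+\frac{m\Lambda}{R-1}\Big)\le P_0\le
\frac m2\Big(\Lambda+\log\frac{1-D_R}{1-D_1}\Big).
\end{align*}
In particular, as $R\to\infty$ and $D_1\to0$ with $\Lambda$ fixed,
\begin{align*}
P_0\longrightarrow\frac K{2n}\,\Lambda .
\end{align*}
\end{corollary}

\begin{proof}
Sum Theorem~\ref{thm:converse}(a), using
$\lambda_r-1\ge\log\lambda_r=\Lambda/(R-1)$. Sum Theorem~\ref{thm:ach}(b),
using $\sigma_r^2=D_r/(1-D_r)$. Then let $\eta\to0$.
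\end{proof}

A trusted party holding the aggregate would refine it at rate $\Lambda/2$
\cite{equitz}. In the limit of Corollary~\ref{cor:fine}, sealed sums multiply
this rate by exactly $K/n$.

\begin{remark}[A linear payload at polynomial slack]
Fix $D_1$ and $D_R$, and take $n=1$, $\eta=K^{-8}$ and a geometric schedule
with $R=K+1$. Each error term in Theorem~\ref{thm:converse}(a) is $O(1/K)$, so
$P_\eta\ge\frac K2\log(1+\Lambda)-O(1)$. A single release at the finest
resolution, with the same slack, costs only $O(\log K)$ by
Theorem~\ref{thm:ach}(a).
\end{remark}

\section{Discussion and Limitations}

The converse depends on the interface. Each stage is opened completely or not
at all, and the clients' private randomness is independent. A controller that
releases other functions of its pad, a dealer that correlates the clients'
noise, interaction, and computational hiding all fall outside
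Definition~\ref{def:protocol}.

Concealment is measured by mutual information per dimension under a Gaussian
prior, for a coalition chosen independently of $\Omega$. This is not a
worst-case differential-privacy guarantee. Remark~\ref{rem:post} reduces such
a guarantee to that of one additive mechanism, but we do not compute its
R\'enyi constants. The codebook construction needs large dimension and is not
efficient.

Two quantitative gaps remain. The bounds on $P_0$ meet in the limit of
Corollary~\ref{cor:fine}, but not for a general finite schedule. The first
stage is also less precisely understood than the refinements: the coefficient
of $\log K$ in its term in Theorem~\ref{thm:converse}(c) is about $(1-D_1)/2$,
against $1/2$ in Theorem~\ref{thm:ach}, and our first stage grows as
$\log(1/\eta)$.

\section{Conclusion}

For Gaussian updates, the payload of lossless refinement through sealed sums
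is controlled by the ratio of clients to honest clients. It is logarithmic in
this ratio for a fixed schedule and small fixed slack, and linear in it for
arbitrarily fine schedules and vanishing slack. The exact payload of a general
finite schedule remains open.

\appendices

\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}

\begin{lemma}[Entropy of Skellam noise on several scales]\label{lem:sk}
Let $\xi$ be a finite sum of independent variables $g_i\Sk(v_i/g_i^2)$, where
each $g_i$ is a positive multiple of $h$, and let $v=\sum_iv_i$. Suppose that
$g_i\le\theta\sqrt v$ for all $i$, with $\theta\le e^{-2}$, and that the terms
with $g_i=h$ have total variance at least $\kappa v$, with $\kappa>0$. Then
\begin{align*}
H(\xi)\ge\tfrac12\log(2\pi ev/h^2)-C_\kappa\theta^{1/4}.
\end{align*}
\end{lemma}

\begin{proof}
Rescale so that $v=1$, whence $h\le\theta$. Constants in this proof depend
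only on $\kappa$. The characteristic function of $\xi$ is
$\chi(u)=\exp(-\sum_iv_i(1-\cos g_iu)/g_i^2)$. We have
$x^2/2-x^4/24\le1-\cos x\le x^2/2$ for all $x$, and $1-\cos x\ge2x^2/\pi^2$
for $|x|\le\pi$. Hence, for $|u|\le\pi/h$,
\begin{align*}
0\le\chi(u)-e^{-u^2/2}\le\frac{\theta^2u^4}{24}\chi(u)
\le\frac{\theta^2u^4}{24}e^{-2\kappa u^2/\pi^2}.
\end{align*}
The integral of $e^{-u^2/2}$ over $|u|>\pi/h$ is $O(\theta^2)$. Fourier
inversion therefore gives $\Prob[\xi=z]\le h(\varphi(z)+C\theta^2)$ on $h\Z$,
where $\varphi$ is the standard normal density. Since $\E\xi^2=1$,
\begin{align*}
H(\xi)\ge\tfrac12\log(2\pi e/h^2)-\E\log\big(1+C\theta^2/\varphi(\xi)\big).
\end{align*}
Put $z_0=\sqrt{2\log(1/\theta)}\ge2$. The last logarithm is $O(\theta)$ when
$|\xi|\le z_0$, and $O(\xi^2)$ otherwise. The bound $\cosh x-1\le x^2$ for
$|x|\le1$ gives $\E e^{u\xi}\le e^{u^2}$ for $|u|\le1/\theta$. Taking
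$u=\pm z_0/2$ yields $\Prob[|\xi|>z_0]\le2\sqrt\theta$. Finally
$\E\xi^4=3+\sum_iv_ig_i^2\le4$, so Cauchy--Schwarz bounds the contribution of
$|\xi|>z_0$ by $O(\theta^{1/4})$.
\end{proof}

Below, $C$ denotes constants that depend only on $\sigma_1$ and $\sigma_R$.

\emph{Concealment in (a).} Let $|A|=a\ge n$. Each coordinate of $\xi_A^r$
satisfies Lemma~\ref{lem:sk} with $v=a\sigma_r^2$ and
$\kappa=\sigma_R^2/\sigma_1^2$. The coordinates of $\bar x_k$ are centered by
symmetry and have variance at most $(1+h/2)^2$. By Remark~\ref{rem:post} and
(F1),
\begin{align}
\frac1dI\big((x_k)_{k\in A};Y_A^r\big)
&\le\frac1d\big[H(\bar S_A+\xi_A^r)-H(\xi_A^r)\big]\notag\\
&\le\frac12\log\frac{(1+h/2)^2+\sigma_r^2+h^2/12}{\sigma_r^2}+C\theta^{1/4}
\le\frac12\log\frac1{D_r}+C\theta^{1/4}.\label{eq:leak}
\end{align}

\emph{Accuracy in (a).} The server lifts every released residue to its
centered representative and multiplies by the step size. Let $U$ be a
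coordinate of $\bar S+\xi^1$ or of $\sum_kz_{k,s}$. Its lift is exact if
$|U|\le\sqrt K/\theta$, and has error at most $2|U|$ otherwise. Adding fourth
cumulants, and using $h_s^2\le K\sigma_1^2$, gives $\E U^4\le CK^2$. The
mean-squared lifting error is thus at most
$4\theta^2\E U^4/K\le C\theta^2K$.

At release $r$, subtract lifts $2,\ldots,r$ from the first lift and divide by
$1+\sigma_r^2$. Without lifting and rounding errors, the result would be
$(S+\xi^r)/(1+\sigma_r^2)$, whose error is exactly $KD_r$. Since
$\|\bar S-S\|\le h\sqrt K/2$,
\begin{align}\label{eq:mse}
\sqrt{e_r([K])}\le\sqrt{KD_r}+CR\,\theta\sqrt K .
\end{align}
Take $\theta=c\eta^4$ with $c=c(\sigma_1,\sigma_R,R)$ small. Then
\eqref{eq:leak} and \eqref{eq:mse} give losslessness. Because
$h_r\ge\theta\sqrt n\,\sigma_r/2$ for $2\le r\le R$, the moduli satisfy
\begin{align*}
q(h)\le\frac{2\sqrt K}{\theta^2\sigma_R}+2,\qquad
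q(h_r)\le\frac{4\sqrt m}{\theta^2\sigma_R}+2 .
\end{align*}
This proves (a).

\emph{Parameters in (b).} We may assume
$\sigma_{r-1}^2/\sigma_r^2\le1+\eta/4$ for all $r\ge2$. Indeed, we can insert
intermediate levels and afterwards merge consecutive stages into their product
group. This preserves the views at the original levels, and the claimed
payloads add. Take $\theta=c\eta^8$ with $c=c(\sigma_1,\sigma_R)$ small, and
\begin{align*}
L_r=\lceil e^{d\rho_r}\rceil,\qquad
\rho_r=\Big(1+\frac\eta4\Big)\frac{\delta_r}{2n\sigma_r^2}.
\end{align*}
Since $x-1\le x\log x$, as $d\to\infty$ we have
\begin{align*}
B_r=K\rho_r+o(1)\le\Big(1+\frac\eta4\Big)^2\frac m2
\log\frac{\sigma_{r-1}^2}{\sigma_r^2}+o(1),
\end{align*}
which gives the claimed payload for large $d$. Averaged over the codebooks,
the noise vectors are independent and have the prescribed Skellam laws. Only
the first stage needs a lift. Hence \eqref{eq:mse} holds without the factor
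$R$, and the bound on $B_1$ follows as before.

\emph{Concealment in (b).} In this part, conditioning on $\Omega$ is written
explicitly. Let $\mathcal H(v)$ be the entropy of $\Sk(v/h^2)$. The increment
$\mathcal H(v+\delta)-\mathcal H(v)$ is the mutual information between a
Skellam input and its sum with independent Skellam noise. It is nonnegative
and, by data processing, nonincreasing in $v$. So $\mathcal H$ is monotone and
midpoint concave, hence concave. Let $v\ge\sigma_R^2$ and $b=\eta/16$. By (F1)
at $v$ and Lemma~\ref{lem:sk} at $v/(1+b)$,
\begin{align}\label{eq:slope}
\frac{\mathcal H(v+\delta)-\mathcal H(v)}\delta
\le\frac{\mathcal H(v)-\mathcal H(v/(1+b))}{vb/(1+b)}
\le\frac{1+b}{vb}\Big(\frac b2+C\theta^{1/4}\Big)\le\frac{1+\eta/4}{2v},
\end{align}
provided $c$ is small enough.

Fix $r$ and $A$ with $|A|\ge n$. Start from $U_0=\sum_{k\in A}z_{k,R+1}$. Add
the vectors $z_{k,s}$ with $k\in A$ and $r<s\le R$ one at a time, in
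nonincreasing order of $s$, ending at $\xi_A^r$. Write step $i$ as
$U_i=U_{i-1}+z$, where $z$ comes from a codebook $\mathcal C_i$ of stage $s$.
The vector $U_{i-1}$ is independent of $(\mathcal C_i,z)$. Its coordinates are
i.i.d.\ Skellam variables on $h\Z$ with variance at least $n\sigma_s^2$.

The information density $\iota=\log(p(U_i|z)/p(U_i))$ is therefore a sum of
$d$ i.i.d.\ integrable terms. By \eqref{eq:slope}, their mean is at most
$\rho_s$. If $w_1,\ldots,w_{L_s}$ are the codewords, Jensen's inequality over
the unselected words gives
\begin{align*}
I(\mathcal C_i;U_i)=\E\log\Big(\frac1{L_s}\sum_j\frac{p(U_i|w_j)}{p(U_i)}\Big)
\le\E\log\Big(1+\frac{e^\iota}{L_s}\Big)
\le\log2+\E(\iota-d\rho_s)^+=o(d).
\end{align*}
The last step is the law of large numbers in $L^1$. By the chain rule and data
processing,
\begin{align*}
I(\mathcal C_1,\ldots,\mathcal C_i;U_i)\le I(\mathcal C_i;U_i)
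+I(\mathcal C_1,\ldots,\mathcal C_{i-1};U_{i-1}).
\end{align*}
The number of steps does not depend on $d$, and the unused codebooks are
independent of all these variables. Thus
$H(\xi_A^r|\Omega)\ge H(\xi_A^r)-o(d)$. Also
$H(\bar S_A+\xi_A^r|\Omega)\le H(\bar S_A+\xi_A^r)$. So \eqref{eq:leak} holds
conditionally on $\Omega$, with an extra $o(1)$. There are finitely many pairs
$(A,r)$, and (b) follows. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:growth}}\label{app:growth}

Write $\lambda=\lambda_r$ and $W_A=Y_A^{r-1}$, and put
\begin{align*}
\beta^2=\frac{2\eta m}{m-1},\qquad\gamma^2=4\beta\sqrt\lambda .
\end{align*}
We prove the bound with error $5m\lambda\gamma$, which is at most
$\epsilon(\eta,m,\lambda)$. If $\gamma>1$, that bound is negative and follows
from \eqref{eq:incr}. Assume $\gamma\le1$. Throughout, $A$ is a uniform set of
size $n$.

For $i\in\{r-1,r\}$, \eqref{eq:acc} and \eqref{eq:lowerr} give $g\le2\eta D_i$
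in Lemma~\ref{lem:add}. Hence
\begin{align}\label{eq:add}
\|M^i-F^i\|^2\le\beta^2KD_i,\qquad\E_A\|M_A^i-F_A^i\|^2\le\beta^2nD_i .
\end{align}
Define $\Delta_k=(f_k^r-f_k^{r-1})/\sqrt{nD_r}$ and
$\Delta_A=\sum_{k\in A}\Delta_k$, with $\Delta=\Delta_{[K]}$. Given $\Omega$,
the $\Delta_k$ are independent, centered and finitely valued. By
\eqref{eq:add},
\begin{align}\label{eq:delta}
\Big\|\Delta-\frac{M^r-M^{r-1}}{\sqrt{nD_r}}\Big\|\le2\beta\sqrt{m\lambda}
=\frac{\sqrt m\,\gamma^2}2 .
\end{align}

\emph{1) A sum of $n$ terms is nearly Gaussian after smoothing.} For
$i\in\{r-1,r\}$, consider the law of $S_A-M_A^i$ given $Y_A^i$. Its mean
relative entropy from $\N(0,nD_iI)$ is
\begin{align*}
\E_A\Big[\frac d2\log(2\pi nD_i)+\frac{d\,e_i(A)}{2nD_i}-\hd(S_A|Y_A^i)\Big]
\le\eta d,
\end{align*}
by \eqref{eq:conceal} and \eqref{eq:uperr}. Measure the distance between
conditional laws by $(\E\mathcal W_2^2/d)^{1/2}$, averaging over $A$ and the
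conditioning variables. By (F2), the two laws above are within
$\sqrt{2\eta nD_i}\le\beta\sqrt{nD_i}$. This distance obeys the triangle
inequality. It does not increase when the conditioning is coarsened, because
couplings can be mixed.

Now compare the laws, given $W_A$, of
\begin{align*}
F_A^r-F_A^{r-1}+\sqrt{nD_r}Z,\quad
M_A^r-M_A^{r-1}+\sqrt{nD_r}Z,\quad
S_A-M_A^{r-1},\quad\sqrt{nD_{r-1}}Z .
\end{align*}
The first two are within $2\beta\sqrt{nD_{r-1}}$ by \eqref{eq:add}. The second
and third are within $\beta\sqrt{nD_r}$: apply the case $i=r$, translate by
$M_A^r-M_A^{r-1}$, and coarsen from $Y_A^r$ to $W_A$. The last two are within
$\beta\sqrt{nD_{r-1}}$ by the case $i=r-1$. After rescaling, the law of
$\Delta_A+Z$ given $W_A$ is within $4\beta\sqrt\lambda=\gamma^2$ of
$\N(0,\lambda I)$.

\emph{2) Its score is nearly linear.} For $t\ge1$, put
$V_A=\Delta_A+\sqrt tZ$ and $v=t+\lambda-1$. Let $\psi_A$ be the score of
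$V_A$ given $W_A$. Let
\begin{align*}
\mathcal D(t)=\E_A\Big[\frac12\log(2\pi v)+\frac{\|V_A\|^2}{2v}
-\frac{\hd(V_A|W_A)}d\Big]\ge0
\end{align*}
be the mean relative entropy per dimension from $\N(0,vI)$. Step 1 and (F2)
give $\mathcal D(1+\gamma)\le\gamma^3/2$. By (F3),
$\mathcal D'(t)=-\frac12\E_A\|\psi_A+V_A/v\|^2$. Hence some
$t\in[1+\gamma,1+2\gamma]$ satisfies
\begin{align}\label{eq:score}
\E_A\|\psi_A+V_A/v\|^2\le\gamma^2 .
\end{align}
Fix this $t$.

\emph{3) The same smoothing suffices for all $K$ terms.} Put
$V=\Delta+\sqrt tZ$ and $\tau=t+m(\lambda-1)$, and let $\psi$ be the score of
$V$ given $W=Y^{r-1}$. The pair $(V,W)$ is the sum of $(V_A,W_A)$ and the
independent pair $(\Delta_{A^c},W_{A^c})$. Differentiating the corresponding
finite mixture of densities gives $\psi=\E[\psi_A|V,W]$ for every $A$.
Differentiating the Gaussian kernel gives $\psi=\E[-Z/\sqrt t\,|V,W]$. Thus,
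for every real $\alpha$,
\begin{align*}
\psi=\E\big[\alpha\E_A\psi_A-(1-\alpha)Z/\sqrt t\ \big|\ V,W\big].
\end{align*}
Choose $\alpha=mv/\tau$, so that $1-\alpha=t(1-m)/\tau$. Since
$\E_AV_A=\Delta/m+\sqrt tZ$,
\begin{align*}
\frac\alpha v\E_AV_A+\frac{1-\alpha}{\sqrt t}Z
=\frac{\Delta+m\sqrt tZ+(1-m)\sqrt tZ}\tau=\frac V\tau .
\end{align*}
It follows that $\psi+V/\tau=\alpha\E[\E_A(\psi_A+V_A/v)|V,W]$. By
\eqref{eq:score}, its norm is at most $\alpha\gamma$. Therefore
\begin{align*}
\|\psi\|^2-1/\tau=\langle\psi,\psi+V/\tau\rangle\le\alpha\gamma\|\psi\|,
\end{align*}
and so $\|\psi\|\le\tau^{-1/2}+\alpha\gamma$. From $v\le\tau$ and
$v\le\lambda+2$ we get $\alpha\sqrt\tau\le m\sqrt v\le2m\lambda$. By (F3),
\begin{align*}
\hd(V|W)/d\ge\tfrac12\log(2\pi e\tau)-2m\lambda\gamma .
\end{align*}
By (F1) and \eqref{eq:delta},
$\hd(V|Y^r)/d\le\frac12\log(2\pi e(t+m\gamma^4/4))$. Writing
$Y_r=Y_{[K],r}$ and subtracting, we obtain
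\begin{align}\label{eq:info}
\frac1dI(V;Y_r|W)\ge\frac12\log\frac\tau t-\frac{17}8m\lambda\gamma .
\end{align}

\emph{4) Removing the contribution of $\ell$ clients.} Let $T$ be a uniform
set of size $\ell$, and let $O=(y_k)_{k\notin T}$. For each $T$, the chain
rule gives
\begin{align}\label{eq:chain}
I(Y_r;O|W)\ge I(V;Y_r|W)-I(V;Y_r|W,O).
\end{align}
By \eqref{eq:incr}, the left side averages to $d(u_r(K)-u_r(\ell))$. Since $O$
determines $\Delta-\Delta_T$, and $Z$ is independent of all messages,
\begin{align}\label{eq:rest}
I(V;Y_r|W,O)\le\hd(\Delta_T+\sqrt tZ)-\hd(\sqrt tZ)
\le\frac d2\log\Big(1+\frac{\|\Delta_T\|^2}t\Big).
\end{align}
By orthogonality, $\E_T\|\Delta_T\|^2=(\ell/K)\|\Delta\|^2$. Moreover,
\eqref{eq:acc} and \eqref{eq:lowerr} give
\begin{align*}
\frac{\|M^r-M^{r-1}\|^2}{nD_r}=\frac{e_{r-1}([K])-e_r([K])}{nD_r}
\le m(\lambda-1+\beta^2\lambda).
\end{align*}
With \eqref{eq:delta}, this yields
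$\|\Delta\|\le\sqrt m(\sqrt{\lambda-1}+\gamma^2)$, so
$\|\Delta\|^2\le m(\lambda-1)+3m\lambda\gamma$. Combining
\eqref{eq:info}--\eqref{eq:rest} with Jensen's inequality,
\begin{align*}
u_r(K)-u_r(\ell)\ge\frac12\log\frac{t+m(\lambda-1)}{t+(\ell/n)(\lambda-1)}
-\frac{29}8m\lambda\gamma .
\end{align*}
Replacing $t$ by $1$ costs at most $\frac12\log t\le\gamma$. The total error
is below $5m\lambda\gamma$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Part (a) is Proposition~\ref{prop:growth} with $\ell=0$.

For (b), write $\lambda=\lambda_r$ and choose an integer $j\ge2$ so large that
\begin{align*}
\Gamma=\frac12\log\frac{1+j(\lambda-1)}\lambda\ge\frac{1-\zeta/2}2\log j .
\end{align*}
Then choose $0<\eta_0<1/16$ so that every $\eta\le\eta_0$ satisfies
\begin{align*}
(1-4\sqrt\eta)\big(\Gamma-\epsilon(\sqrt\eta,j,\lambda)\big)
\ge\frac{1-\zeta}2\log j .
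\end{align*}
Let $a\ge n$ with $ja\le K$, and let $A'$ be a uniform set of size $ja$. For
$i\in\{r-1,r\}$, the variable $e_i(A')/(jaD_i)-(1-\eta)$ is nonnegative by
\eqref{eq:lowerr}. Its mean is at most $2\eta$ by \eqref{eq:uperr}. By
Markov's inequality, with probability at least $1-4\sqrt\eta$ we have
$e_i(A')\le(1+\sqrt\eta)jaD_i$ for both values of $i$.

For such a set, the protocol restricted to $A'$ satisfies the hypothesis of
Proposition~\ref{prop:growth} with $(K,n,\eta)$ replaced by
$(ja,a,\sqrt\eta)$. Taking $\ell=a$ gives an entropy increment of at least
$\Gamma-\epsilon(\sqrt\eta,j,\lambda)$. For every other $A'$, the increment is
nonnegative by \eqref{eq:incr}. Averaging over $A'$ gives
\begin{align*}
u_r(ja)-u_r(a)\ge\frac{1-\zeta}2\log j .
\end{align*}
Sum this over the $\lfloor\log_jm\rfloor$ admissible values
$a=n,jn,j^2n,\ldots$. Since $u_r$ is nonnegative and nondecreasing,
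$B_r\ge\frac{1-\zeta}2(\log m-\log j)$.

For (c), write
\begin{align*}
\sum_{r=1}^RB_r\ge\sum_{r=1}^Ru_r(1)+\big[u_1(K)-u_1(1)\big]
+\sum_{r=2}^R\big[u_r(K)-u_r(1)\big].
\end{align*}
Proposition~\ref{prop:growth} with $\ell=1$ bounds the last sum. The first sum
is the average over $k$ of $H(y_k)/d$. By (F1),
$H(y_k)\ge I(x_k;y_k)\ge-\frac d2\log e_R(\{k\})$. So Jensen's inequality and
\eqref{eq:uperr} bound the first sum below by $-\frac12\log((1+\eta)D_R)$.

For the middle term, let $|A|=a\ge2$ and put $\hat x_k=\E[x_k|Y_{A,1}]$ for
$k\in A$. By \eqref{eq:incr}, data processing and (F1),
\begin{align*}
H(Y_{A,1})-H(Y_{A\setminus\{k\},1})\ge I(Y_{A,1};x_k)
\ge-\frac d2\log(1-\|\hat x_k\|^2)\ge\frac d2\|\hat x_k\|^2 .
\end{align*}
Since $\sum_{k\in A}\hat x_k=M_A^1$, the average of $\|\hat x_k\|^2$ over
$k\in A$ is at least $\|M_A^1\|^2/a^2$. Averaging over $A$ and using
\eqref{eq:uperr} gives
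\begin{align*}
u_1(a)-u_1(a-1)\ge\frac{\max\{0,\,1-(1+\eta)D_1\}}{2a}.
\end{align*}
Summing, with $\sum_{a=2}^K1/a\ge\log(K/2)\ge0$, completes the proof.
\hfill$\blacksquare$

\end{document}
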